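\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}

\title{Slicing is a Product of Grids:\\ An Elementary Proof of the MoE Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Combinatorial Slicing Theorem of Su, Tang, Gong and Liu states that a Top-$k$ Mixture-of-Experts (MoE) layer on $\R^d$, with $N$ ReLU experts of width $H$, has capacity $\Theta\big(\binom Nk(kH)^d\big)$, measured in linear regions. We give a short, self-contained proof. For the lower bound, each group of experts receives its own block of coordinates, and each expert draws one small grid in that block. The active experts then cut out \textbf{a product of grids}, whose boxes are counted directly. This proves the stated growth in $H$ for all $N$, $k$ and $d$. When $d\ge 2k-1$, the constants depend on $d$ alone. That condition is absent from the original statement, and we show that it is necessary: without it, no constant independent of $N$ exists.
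\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) layer stores $N$ small networks and evaluates only $k$ of them on each input \citep{shazeer2017}. It can therefore choose among $\binom Nk$ coalitions of experts while paying for one. \citet{su2026} quantify this gain by counting linear regions. Their Combinatorial Slicing Theorem has an upper half (their Theorem~4.17) and a lower half (their Theorem~4.19). For experts of width $H$ on $\R^d$, it says that the capacity $\cC$ satisfies
\begin{equation}\label{eq:claim}
\cC\le\binom Nk\sum_{j=0}^d\binom{kH}{j},
\qquad
\cC=\Theta\left(\binom Nk(kH)^d\right),
\end{equation}
with $k$ and $d$ treated as constants.

The difficulty is in the lower half. An expert belongs to many coalitions and must use the same $H$ hyperplanes in all of them. General position makes the hyperplanes of a coalition cross somewhere, but a crossing helps only if it lies where that coalition is selected. \textbf{\textit{How can fixed hyperplanes cross in the right place for many coalitions at once?}} The original argument relies on a reachability lemma, stated without proof, and on the assertion that each routing region inherits the full region count of a generic arrangement. Neither holds in general (Section~\ref{sec:limits}).

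Our answer is to let experts that work together act on disjoint coordinates. Each expert has a home point in its own block of coordinates and draws a small grid there. Concatenating one home point from each block gives an input at which these grids cross, and we make the router select the corresponding experts at that input. The proof needs no tropical geometry, general position, transversality or asymptotic expansion. It also does not need to reach every coalition. We obtain the following.
\begin{itemize}
\item \textbf{An Explicit Router:} Completing a square shows that an ordinary Top-$k$ router can choose one expert from each of several groups independently (Section~\ref{sec:routing}).
\item \textbf{The Slicing Theorem by Counting Boxes:} We prove \eqref{eq:claim} with explicit constants, valid for every width (Section~\ref{sec:capacity}). The whole proof consists of Appendices~\ref{app:router}--\ref{app:lower} and the estimate in Corollary~\ref{cor:main}.
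\item \textbf{The Exact Range of Validity:} The constants in \eqref{eq:claim} can be taken independent of $N$ if and only if $d\ge2k-1$ (Section~\ref{sec:limits}).
\end{itemize}

\section{Related Work}

\subsection{Expressivity of Sparse Routing}
The closest work is \citet{su2026}. The theorem is theirs, and our upper bound is their argument with the general position hypothesis removed. We know of no proof of their lower bound besides the argument in their Appendix~E. We do not treat their results on data manifolds.

Several papers ask which coalitions a router can reach. For $d\ge Ck(\log N)^2$, \citet{boix2025} use a random router to give a constant fraction of the coalitions substantial probability, and deduce approximation lower bounds. \citet{wong2026} bound the router rank needed to reach coalitions with a margin. In retrieval, \citet{wang2026} use cyclic polytopes to reach all $k$-subsets in dimension $2k$. Reachability alone does not position the experts' hyperplanes, which is what \eqref{eq:claim} requires. Choosing one expert per group is the expert prototyping architecture of \citet{yang2021}, and it also appears as an illustration in \citet{boix2025}. Here it is simulated by an unmodified Top-$k$ router.

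\subsection{Region Counting and Discrete Geometry}
The bound on the regions of a hyperplane arrangement is classical \citep{zaslavsky1975,matousek2002}, and \citet{pascanu2013} applied it to ReLU layers. Dividing neurons among the coordinates to obtain a product count is a device of \citet{montufar2014}. Our router adapts two standard constructions: polygons placed in mutually orthogonal planes, and the description of nearest neighbors by tangents to a parabola (for the latter see \citealp[Chapter~5]{matousek2002}). Our contribution is to combine these ingredients so that router and experts share one product structure. The $k$-set bound of \citet{clarkson1989} is used only to show that the dimension condition is necessary.

\section{Preliminaries: MoE Layers and Their Cells}

Throughout, $d,H\ge1$, $1\le k\le N$, $[n]=\{1,\dots,n\}$ and $\Phi(M,d)=\sum_{j=0}^d\binom Mj$.

An MoE layer has affine logits $z_1,\dots,z_N:\R^d\to\R$ and experts $E_1,\dots,E_N$. Each expert has one hidden layer of $H$ neurons with activation $\sigma(u)=\max(u,0)$. At an input $\x$ the router selects the set $I(\x)$ of indices of the $k$ largest logits, with ties going to the smaller index. The output is
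\[
F(\x)=\sum_{i\in I(\x)}G_i(\x)E_i(\x),
\]
where the gates $G_i$ are either all $1$ or the softmax of the selected logits.

\begin{definition}[Cells and Capacity]\label{def:capacity}
For a $k$-set $I\subseteq[N]$, the \textbf{routing region} $\cV(I)$ is the interior of $\{\x:I(\x)=I\}$. It is convex, since selection of $I$ is described by affine inequalities. Let $\cA_I$ consist of the zero sets of the nonconstant pre-activations of the experts in $I$. These are at most $kH$ hyperplanes. A \textbf{cell} is a connected component of $\cV(I)\setminus\bigcup\cA_I$ for some $I$. The \textbf{capacity} $\cC=\cC(N,k,H,d)$ is the largest number of cells over all choices of weights and biases.
\end{definition}

Cells are the linear regions counted by \citet[Appendices~D and~E]{su2026}. Proposition~\ref{prop:maximal} shows that the theorem also holds if one counts maximal regions on which $F$ is affine.

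\section{Product Structure and Capacity Analysis}

We first build the router, and then state the upper and lower bounds.

\subsection{The Geometry of Routing: One Expert per Block}\label{sec:routing}

\begin{example}[Circles in Orthogonal Planes]\label{ex:circles}
Let $d=2k$ and $N=kn$, and take distinct unit vectors $\mathbf c_1,\dots,\mathbf c_n\in\R^2$. Write $\x=(\x_1,\dots,\x_k)$ with $\x_j\in\R^2$, and give expert $(j,t)\in[k]\times[n]$ the logit $\langle\mathbf c_t,\x_j\rangle$. At the input $(\mathbf c_{a_1},\dots,\mathbf c_{a_k})$, the experts $(j,a_j)$ score $1$ and all others score less. Now let expert $(j,t)$ draw a tiny grid around $\mathbf c_t$ in plane $j$, with $\lfloor H/2\rfloor$ lines in each direction. Each of the $n^k$ inputs above is then surrounded by $(\lfloor H/2\rfloor+1)^d$ cells of its own coalition. The total has order $N^kH^d$.
\end{example}

The example contains the whole idea. To cover every dimension, set
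\[
s=\min\{k,\lceil d/2\rceil\},\qquad n=\lfloor N/k\rfloor .
\]
Split the coordinates into $s$ blocks of sizes $d_1\ge\dots\ge d_s$, as equal as possible, and write $x_{j,r}$ for coordinate $r$ of block $j$. Since $d\ge2s-1$, we have $d_j\ge2$ for $j<s$, and $d_s\ge1$. Label $sn$ experts by the pairs $(j,t)\in[s]\times[n]$, and call the others \emph{spare}. There are $N-sn\ge(k-s)n\ge k-s$ spare experts. Fix a set $S$ of $k-s$ of them.

\begin{lemma}[Product Routing]\label{lem:router}
There are affine logits and home points $\mathbf c_{j,t}\in\R^{d_j}$ such that, for every $a\in[n]^s$, the point $\mathbf p_a=(\mathbf c_{1,a_1},\dots,\mathbf c_{s,a_s})$ lies in the routing region of
\[
I_a=\{(1,a_1),\dots,(s,a_s)\}\cup S .
\]
\end{lemma}

Appendix~\ref{app:router} gives the logits. It replaces circles by parabolas, which lets the last block manage with one coordinate.

\subsection{Capacity Analysis: Counting Boxes}\label{sec:capacity}

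\begin{theorem}[Capacity Upper Bound]\label{thm:upper}
For all $N,k,H,d$, we have $\cC\le\binom Nk\Phi(kH,d)$.
\end{theorem}

\begin{theorem}[Capacity Lower Bound]\label{thm:lower}
For all $N,k,H,d$, with $m=\big\lfloor H/\lceil d/s\rceil\big\rfloor$, we have
\[
\cC\ \ge\ n^s(m+1)^d\ \ge\ \left(\frac N{2k}\right)^{s}\left(\frac{sH}{2d}\right)^{d}.
\]
\end{theorem}

The factor $n^s$ counts the coalitions $I_a$, and $(m+1)^d$ counts the boxes of one grid. See Appendices~\ref{app:upper} and~\ref{app:lower} for the proofs.

\begin{corollary}[Combinatorial Slicing Theorem]\label{cor:main}
For any fixed $N,k,d$, we have $\cC=\Theta\big(\binom Nk(kH)^d\big)$ as $H\to\infty$. If $d\ge2k-1$, then for all $N\ge k$ and $H\ge1$,
\[
(4ed)^{-d}\binom Nk(kH)^d\ \le\ \cC\ \le\ e\binom Nk(kH)^d .
\]
\end{corollary}

\begin{proof}
The upper bounds follow from $\Phi(M,d)\le\sum_{j\le d}M^j/j!\le eM^d$ for $M\ge1$. The first lower bound is immediate from Theorem~\ref{thm:lower}. If $d\ge2k-1$, then $s=k\le d$, and $\binom Nk\le(eN/k)^k$ gives $(N/(2k))^k\ge(2e)^{-d}\binom Nk$.
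\end{proof}

\begin{remark}[Routers without Bias]
When $d\ge2k$, the router of Example~\ref{ex:circles} also satisfies Lemma~\ref{lem:router}. Use the first two coordinates of each block, pad the home points with zeros, and give the spare experts logit $0$. In this range the lower bound therefore needs no router bias.
\end{remark}

In principle, adjacent cells could carry the same affine function. The next statement, proved in Appendix~\ref{app:maximal}, shows that merging such cells does not affect the theorem.

\begin{proposition}[Cells versus Maximal Regions]\label{prop:maximal}
With unit gates, the number of maximal connected open sets on which $F$ is affine is at most the number of cells. If $m\ge3$, the layer constructed for Theorem~\ref{thm:lower} has at least $2^{-d}n^s(m+1)^d$ cells that are such maximal sets. With softmax gates, these same cells are maximal connected open sets on which $F$ is differentiable.
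\end{proposition}

\section{Geometric Limits: How Far the Theorem Extends}\label{sec:limits}

This section is not used in the proof above. It shows that the two stronger readings of \eqref{eq:claim} suggested by the original argument are false.

\subsection{The Dimension Threshold}

\textbf{\textit{Can the constants be independent of $N$ when $d<2k-1$?}} They cannot, because too few coalitions are ever selected.

\begin{proposition}[Capacity in Every Dimension]\label{prop:threshold}
Fix $k$ and $d$. Every router has $O(N^{\lceil d/2\rceil})$ nonempty routing regions, and
\[
\cC=\Theta\big(N^{\min\{k,\lceil d/2\rceil\}}H^d\big)
\]
uniformly in $N\ge k$ and $H\ge1$. In particular, if $d\le2k-2$, then $\cC\big/\big(\binom NkH^d\big)=O(1/N)$ uniformly in $H$.
\end{proposition}

The proof is in Appendix~\ref{app:threshold}. Our construction thus has the optimal order in $N$ and $H$ on both sides of the threshold.

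\begin{remark}[Reachability]
Lemma~4.18 of \citet{su2026} asserts that some router reaches all $\binom Nk$ coalitions, with no condition on $d$. For $d\le2k-2$, Proposition~\ref{prop:threshold} allows this only if $N$ is bounded in terms of $k$ and $d$. Hence, in every case where that lemma is true, Corollary~\ref{cor:main} gives \eqref{eq:claim} with constants depending only on $k$ and $d$.
\end{remark}

\subsection{The Cost of Reusing an Expert}

Appendix~E of \citet{su2026} places $\Phi(kH,d)$ cells in every routing region, and their Table~1 lists $\binom Nk\Phi(kH,d)$ as the exact capacity. Two coalitions with a common expert already prevent this.

\begin{proposition}[Strictness of the Upper Bound]\label{prop:strict}
If $2\le k<N$ and $H\ge d$, then $\cC<\binom Nk\Phi(kH,d)$.
\end{proposition}

The proof is in Appendix~\ref{app:strict}. Tightness must therefore be understood as in \eqref{eq:claim}, and not as an equality.

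\section{Conclusion}

The Combinatorial Slicing Theorem follows from the classical arrangement bound and one explicit layer. In that layer, groups of experts act on disjoint coordinates, so their routing choices multiply and their grids multiply. The binomial factor is attained up to a constant independent of $N$ exactly when $d\ge2k-1$. Below that dimension, the same layer attains the true order $N^{\lceil d/2\rceil}H^d$.

\appendix

\section{Missing Proof of Lemma~\ref{lem:router}}\label{app:router}

\begin{proof}
Take $\mathbf c_{j,t}=(t,t^2,\dots,t^{d_j})$. Give the experts in $S$ the logit $0$, give the other spare experts the logit $-1$, and set
\[
z_{j,t}(\x)=2t\,x_{j,1}-t^2-x_{j,2}\quad(j<s),
\qquad
z_{s,t}(\x)=\frac{2t\,x_{s,1}-t^2}{4n^2}-\frac12 .
\]
At $\mathbf p_a$ these become
\[
z_{j,t}=-(t-a_j)^2\quad(j<s),
\qquad
z_{s,t}=\frac{a_s^2-(t-a_s)^2}{4n^2}-\frac12\in(-1,0).
\]
So the $k-1$ experts of $I_a\setminus\{(s,a_s)\}$ score $0$. Group $s$ comes next, with $(s,a_s)$ as its unique best member. Every remaining expert scores at most $-1$. Thus each expert in $I_a$ strictly beats each expert outside it. Strict inequalities persist near $\mathbf p_a$, so $\mathbf p_a\in\cV(I_a)$.
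\end{proof}

\section{Missing Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We recall why $M$ hyperplanes cut $\R^d$ into at most $\Phi(M,d)$ regions. This is clear if $M=0$ or $d=0$. The last hyperplane adds one region for each piece into which the earlier ones cut it. By induction, the total is at most
\begin{equation}\label{eq:pascal}
\Phi(M-1,d)+\Phi(M-1,d-1)=\Phi(M,d).
\end{equation}
Each region of $\cA_I$ meets $\cV(I)$ in a convex set, and so contributes at most one cell. Now sum over the $\binom Nk$ coalitions $I$.
\end{proof}

\section{Missing Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Use the router of Lemma~\ref{lem:router}. Routing regions are open and there are finitely many points $\mathbf p_a$. Hence some $\delta>0$ satisfies
\[
Q_a:=\mathbf p_a+\big(0,(m+1)\delta\big)^d\subseteq\cV(I_a)\qquad\text{for all }a\in[n]^s .
\]
Define
\[
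E_{j,t}(\x)=\sum_{r=1}^{d_j}\sum_{h=1}^{m}\sigma\big(x_{j,r}-(\mathbf c_{j,t})_r-h\delta\big).
\]
This uses $d_jm\le\lceil d/s\rceil m\le H$ neurons. Set all other neurons to zero, including those of the spare experts. If outputs are vectors, use only the first output coordinate.

The hyperplanes of $\cA_{I_a}$ are exactly
\[
x_{j,r}=(\mathbf p_a)_{j,r}+h\delta,\qquad j\in[s],\ r\in[d_j],\ h\in[m].
\]
They cut $Q_a$ into $(m+1)^d$ boxes. Any two of these boxes are separated by one of the hyperplanes, so they lie in different cells. The $n^s$ coalitions $I_a$ are distinct, and therefore $\cC\ge n^s(m+1)^d$.

Finally, $n\ge N/(2k)$ because $N\ge k$, and $m+1>H/\lceil d/s\rceil\ge sH/(2d)$ because $d\ge s$.
\end{proof}

\section{Missing Proof of Proposition~\ref{prop:maximal}}\label{app:maximal}

\begin{proof}
With unit gates, $F$ is affine on each cell, and the union of the cells is dense. Two affine maps that agree on a nonempty open set are equal. So maximal regions are pairwise disjoint, and each contains every cell that it meets. Each meets at least one cell, which proves the first claim.

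For the layer of Appendix~\ref{app:lower}, we have $F=\sum_jG_{j,a_j}E_{j,a_j}$ on $Q_a$, and under either convention the gates are smooth and positive there. Let $\x\in Q_a$ lie on a grid hyperplane normal to coordinate $(j,r)$. The two one-sided derivatives of $F$ in that coordinate differ by $G_{j,a_j}(\x)>0$, so $F$ is not differentiable at $\x$.

Consider the $(m-1)^d$ boxes whose closures lie in $Q_a$. Each is a cell. The function $F$ is smooth inside it (affine, for unit gates) and is differentiable at no point of its boundary. Any larger connected open set contains a boundary point, so the box is maximal. For $m\ge3$ we have $m-1\ge(m+1)/2$, which gives the count.
\end{proof}

\section{Missing Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

\begin{proof}
We use the following case of the bound of \citet{clarkson1989}; see also \citet[Chapters~6 and~11]{matousek2002}.
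\begin{quote}
For fixed $D\ge2$ and $k$, a set of $N$ points in general position in $\R^D$ has $O(N^{\lfloor D/2\rfloor})$ subsets of size $k$ that a hyperplane strictly separates from the other points.
\end{quote}
Write $z_i(\x)=\langle\mathbf w_i,\x\rangle+b_i$, and choose a point $\x_I$ in each nonempty $\cV(I)$. Replace $b_i$ by $b_i-i\eta$. For small $\eta>0$, the tie rule ensures that at each $\x_I$ the logits in $I$ strictly exceed the rest. These finitely many strict inequalities survive a small perturbation that puts the points $(\mathbf w_i,b_i)\in\R^{d+1}$ in general position. The functional $(\mathbf w,b)\mapsto\langle\mathbf w,\x_I\rangle+b$ then strictly separates the points indexed by $I$ from the others. Taking $D=d+1$, we find that there are $O(N^{\lceil d/2\rceil})$ nonempty routing regions.

There are also at most $N^k$ of them, and each contains at most $\Phi(kH,d)\le e(kH)^d$ cells. Hence $\cC=O(N^sH^d)$, and Theorem~\ref{thm:lower} gives the matching lower bound. If $d\le2k-2$, then $s\le k-1$, whereas $\binom Nk\ge(N/k)^k$.
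\end{proof}

\section{Missing Proof of Proposition~\ref{prop:strict}}\label{app:strict}

\begin{proof}
Suppose some layer has $\binom Nk\Phi(kH,d)$ cells. Then every $\cA_I$ has $kH$ distinct hyperplanes and $\Phi(kH,d)$ regions, all of which meet $\cV(I)$. Since $2\le k<N$, we can choose distinct coalitions $I,J$ with a common expert $i$.

Deleting one of $M$ hyperplanes loses at most $\Phi(M-1,d-1)$ regions. By \eqref{eq:pascal} and repeated deletion, the $H$ hyperplanes of expert $i$ cut out $\Phi(H,d)$ regions. Each of these contains a region of $\cA_I$ and a region of $\cA_J$, so it meets both $\cV(I)$ and $\cV(J)$.

The sets $\cV(I)$ and $\cV(J)$ are disjoint, open and convex, so they lie on opposite sides of some hyperplane $L$. By convexity, all $\Phi(H,d)$ regions of expert $i$ meet $L$. But $H$ hyperplanes cut $L$ into at most $\Phi(H,d-1)=\Phi(H,d)-\binom Hd$ pieces. Since $H\ge d$, this is a contradiction.
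\end{proof}

\end{document}
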